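# Momentum Models beyond the Euclidean Norm: Near-Optimal Convex Rates for Randomly Initialized Muon and Signum with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

With decoupled weight decay, each step of Muon or Signum moves toward the minimizer of a *momentum model* over a norm ball. The model is an average of past linearizations of the loss. For smooth convex stochastic problems on that ball, the best rate we know of for this update is $T^{-1/3}$.

We prove that the same update has last-iterate error $O(1/T+\sigma\sqrt{n\log T/T})$ in dimension $n$ at noise level $\sigma$. It needs only longer momentum and a small random initialization of the weights and the momentum. The result covers heavy-ball momentum with an exact sign or polar factor, and holds under bounded variance. For sub-Gaussian noise, the noise term is minimax optimal up to a logarithm in both geometries.

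For nonsmooth convex Lipschitz losses we obtain a dimension-dependent $\tilde O(1/\sqrt T)$ rate, provided the gradient noise has an isotropic Gaussian component of any positive variance. Both proofs run the method backward in time, where the terms that obstruct the usual analysis have mean zero. Finally, for smooth convex problems with interpolation, a Polyak-type rule finds the radius of the ball from the optimal value, at a logarithmic cost.

## 1 Introduction

Large networks are increasingly trained with optimizers that leave Euclidean geometry. Signum (Bernstein et al., 2018) steps along the sign of the momentum, and Muon (Jordan et al., 2024) along its polar factor. Their theory usually treats momentum as an estimate of the current gradient. Short momentum is then noisy and long momentum is stale. On smooth convex problems, balancing the two gives the rate $T^{-1/3}$, whereas SGD attains $T^{-1/2}$.

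Schaipp et al. (2024) gave another reading of momentum in their derivation of MoMo: it is the slope of a model of the loss. An old linearization of a convex function is still a lower bound, so staleness need not hurt. Their convergence theorem is Euclidean, its constant is best without momentum, and they note that they cannot show a benefit from momentum.

Here we use their model in a general geometry and show that the staleness penalty can be removed. Momentum may be as long as the time scale of the weight decay, and this choice gives the rate $\tilde O(T^{-1/2})$.

### 1.1 The Model-Based Approach

Let $\mathcal K\subset\mathbb R^n$ be compact and convex with nonempty interior. We study

$$
\min_{x\in\mathcal K}f(x),\qquad f(x):=\mathbb E_s f(x,s), \tag{1}
$$

with minimizer $x^*$ and optimal value $f^*$. The samples $s_1,s_2,\dots$ are i.i.d. A measurable oracle returns $g(x,s)$ with mean $\nabla f(x)$, which denotes a subgradient when $f$ is nonsmooth. Write $g_k=g(x^k,s_k)$.

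For momentum parameters $\beta_k=1-\gamma_k\in(0,1)$, the momentum model is the affine function

$$
m_k(y)=(1-\gamma_k)\,m_{k-1}(y)+\gamma_k\big(f(x^k,s_k)+\langle g_k,y-x^k\rangle\big). \tag{2}
$$

Its slope $d_k$ is the usual momentum buffer. Let $\operatorname{lmo}(d)\in\arg\min_{y\in\mathcal K}\langle d,y\rangle$ be a measurable selection that is invariant under positive scaling of $d$. We move a fraction $\theta_k\in(0,1)$ of the way to the minimizer of the model:

$$
z_k=\operatorname{lmo}(d_k),\qquad x^{k+1}=(1-\theta_k)x^k+\theta_kz_k. \tag{3}
$$

Take $\mathcal K$ to be the spectral-norm ball of radius $1/\lambda$, and let $\theta_k=\alpha_k\lambda$. With the reduced singular value decomposition $d_k=U\Sigma V^\top$, update (3) reads

$$
x^{k+1}=(1-\alpha_k\lambda)x^k-\alpha_kUV^\top .
$$

This is Muon with learning rate $\alpha_k$ and weight decay $\lambda$. The $\ell_\infty$ ball gives Signum, and products of balls give the layerwise versions.

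### 1.2 Background and Contributions

**Momentum and conditional gradients.** Update (3) is a stochastic Frank–Wolfe method with momentum. Its link to Muon and sign methods is developed by Pethick et al. (2025) and Sfyraki and Wang (2025). Mokhtari et al. (2020) proved the rate $T^{-1/3}$ for smooth convex losses, and Kovalev (2025) obtained the corresponding complexity for Muon under star-convexity. The rate $T^{-1/2}$ is known for other algorithms, which use inner loops (Lan and Zhou, 2016), variance reduction (Zhang et al., 2020), or an auxiliary sequence (Asgari and Neely, 2022).

*Contributions.* We prove the rate $\tilde O(T^{-1/2})$ for update (3) itself, started at random, with one stochastic gradient per step (Theorem 4.1). The noise term contains a factor $\sqrt n$. When noise is measured one direction at a time, no method can avoid this factor on the $\ell_\infty$ or spectral ball (Proposition 4.2).

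**Nonsmooth losses.** Parshakova et al. (2026) give convex Lipschitz functions on which Muon with fixed momentum does not converge. They point out that momentum schedules and complexity bounds remain possible. Lai et al. (2026) give counterexamples for every fixed momentum parameter and prove asymptotic convergence under a momentum schedule. They also attain the optimal convex rate with a modified algorithm.

*Contributions.* With weight decay, scheduled momentum and random initialization, we prove the rate $\tilde O(T^{-1/2})$ whenever the gradient noise has an isotropic Gaussian component (Theorem 4.3). The bound is polynomial in the dimension and in the inverse size of that component.

**Models and time reversal.** Minimizing an average of linearizations is well understood for exact gradients (Lan, 2013; Nesterov, 2018). Our Lemma 2.1 is that argument with the noise retained, and its potential is related to the Lyapunov function of Chen et al. (2024) for Lion.

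Comparing a process with its time reversal underlies the fluctuation relations of Jarzynski (1997) and Crooks (1999). Alternating updates in games are known to preserve volume (Bailey et al., 2020). Russo and Zou (2016) bound selection bias by information. Devroye et al. (2013) stabilize follow-the-leader with accumulated noise, for losses fixed in advance.

*Contributions.* In our setting, the gradients react to all earlier noise. We show that the resulting bias is controlled by how much the iteration contracts volume (Lemmas 3.1 and 3.2). We know of no earlier use of this argument for momentum methods.

**Polyak step sizes.** MoMo chooses its step so that the model reaches a known lower bound. Crawshaw et al. (2025) combine this idea with Muon and report robustness to the learning rate. Kunstner et al. (2026) analyze Polyak steps for mirror descent, which is a different update.

*Contributions.* For smooth convex problems with interpolation, we give a Polyak-type version of (3) in any norm (Theorem 5.1). It needs neither the smoothness constant, the noise level, nor the norm of a solution. As in D-Adaptation (Defazio and Mishchenko, 2023), it maintains a lower bound on that norm.

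## 2 Model-Based Momentum in a General Geometry

Throughout, $D$ is the Euclidean diameter of $\mathcal K$.

> **Algorithm 1: Momentum model method on $\mathcal K$**
>
> **Default settings:** $\gamma_k=\theta_k=2/(k+2)$.
>
> **Input:** $r,\delta>0$.
>
> **Init:** Draw $x^1$ uniformly from a Euclidean ball of radius $r$ inside $\mathcal K$. Independently, draw $d_0\sim\mathcal N(0,\delta^2I/n)$.
>
> **For** $k=1,\dots,T$:
> 1. $d_k=(1-\gamma_k)d_{k-1}+\gamma_k\,g(x^k,s_k)$
> 2. $x^{k+1}=(1-\theta_k)x^k+\theta_k\operatorname{lmo}(d_k)$

The scales $r$ and $\delta$ will appear only inside a logarithm, so both can be tiny.

Define the noise $\xi(x,s)=g(x,s)-\nabla f(x)$ and the weights

$$
\Gamma_k=\prod_{j=1}^k(1-\theta_j),\qquad w_k=\theta_k\Gamma_T/\Gamma_k .
$$

We track the error of the loss together with the drop of the model from $x^*$ to its minimizer:

$$
F_k=f(x^k)-f^*,\qquad U_k=m_k(x^*)-\min_{\mathcal K}m_k=\langle d_k,x^*-z_k\rangle\ge0 .
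$$

For smooth problems we assume that, for all $x,z\in\mathcal K$ and $\theta\in[0,1]$,

$$
f(x+\theta(z-x))\le f(x)+\theta\langle\nabla f(x),z-x\rangle+\tfrac C2\theta^2,\qquad f^*\ge f(x)+\langle\nabla f(x),x^*-x\rangle. \tag{4}
$$

A convex function that is $L$-smooth in some norm satisfies (4), with $C$ equal to $L$ times the squared diameter of $\mathcal K$ in that norm. The sampled losses need not be smooth.

**Lemma 2.1 (Model gap).** *Assume (4), and let $\theta_k=c\gamma_k$ for a constant $c\in(0,1]$. Then*

$$
F_{T+1}\le\Gamma_T(F_1+U_0)+\frac C2\sum_{k=1}^Tw_k\theta_k+\sum_{k=1}^Tw_k\langle\xi(x^k,s_k),x^*-z_k\rangle. \tag{5}
$$

The proof is in Appendix B.1. The tracking error $d_k-\nabla f(x^k)$ does not appear in (5).

The difficulty lies in the last sum. The point $z_k$ depends on $s_k$, in general discontinuously, so the terms do not have mean zero. For example, let $\mathcal K=[-1,1]$, and suppose an adversary could choose the mean gradient to cancel the previous momentum. Then $z_k$ would be minus the sign of the current noise, and each inner product would have mean $\mathbb E|\xi|$. We show next that a fixed loss cannot keep doing this.

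## 3 Reversing Time

Let $X_k=(x^k,d_{k-1})\in\mathbb R^{2n}$ be the state before step $k$. Two features of the iteration matter.

First, the *next* state determines both $z_k$ and $x^k$, without knowledge of the sample:

$$
z_k=\operatorname{lmo}(d_k),\qquad x^k=\frac{x^{k+1}-\theta_kz_k}{1-\theta_k}. \tag{6}
$$

Each noise term in (5) is therefore a function of $(X_{k+1},s_k)$. It has mean zero if $X_{k+1}$ is held fixed and the sample is drawn afresh.

Second, for a fixed sample, a step consists of two shears and two rescalings. It contracts volume by a known factor, however irregular $g$ and $\operatorname{lmo}$ are. This lets us compare the true process with one that starts from an independent final state and runs backward.

**Lemma 3.1 (Time reversal).** *Let $X_1$ be independent of the samples and have a density bounded by $p_1$. Let $W_k$ be measurable functions with $\mathbb E_se^{W_k(Y,s)}\le1$ for every $Y\in\mathbb R^{2n}$. Then, for every probability density $q$ on $\mathbb R^{2n}$,*

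$$
\mathbb E\Big[q(X_{T+1})\exp\sum_{k=1}^TW_k(X_{k+1},s_k)\Big]\le p_1\prod_{k=1}^T\big[(1-\gamma_k)(1-\theta_k)\big]^{-n}.
$$

Call a random variable $Z$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{tZ}\le e^{t^2\sigma^2/2}$ for all real $t$.

**Lemma 3.2 (Accumulated bias).** *Run Algorithm 1. Suppose that $\mathbb E_s\|g(x,s)\|_2^2\le G^2$ on $\mathcal K$ and $\delta\le G$. Set*

$$
M=\frac{2GD}{r\delta},\qquad\Lambda=n\log M+n\sum_{k=1}^T\log\frac1{(1-\gamma_k)(1-\theta_k)}. \tag{7}
$$

*Let $N_k$ be measurable functions such that $\mathbb E_sN_k(Y,s)=0$ for every $Y$ and $N_k(X_{k+1},s_k)$ is integrable. Suppose one of the following holds for all $k$ and $Y$:*

- *(a) $N_k(Y,s)$ is $\sigma$-sub-Gaussian;*
- *(b) both $\mathbb E_sN_k(Y,s)^2$ and $\mathbb EN_k(X_{k+1},s_k)^2$ are at most $\sigma^2/4$.*

*Then*

$$
\mathbb E\sum_{k=1}^Tw_kN_k(X_{k+1},s_k)\le\sigma\|w\|_2\sqrt{2\Lambda}.
$$

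The proofs are in Appendices B.2 and B.3. Longer momentum contracts less volume, which makes $\Lambda$ smaller. For the default schedule, $\Lambda$ grows only logarithmically in $T$.

## 4 Convergence Analysis

### 4.1 Smooth Losses

We allow either of two noise conditions.

- **(N1)** For all $x,y,z\in\mathcal K$, the variable $\langle\xi(x,s),y-z\rangle$ is $\sigma$-sub-Gaussian.
- **(N2)** For all $x\in\mathcal K$, we have $\mathbb E_s\max_{y,z\in\mathcal K}\langle\xi(x,s),y-z\rangle^2\le\sigma^2/4$.

For a norm ball, (N2) is the usual assumption of bounded variance in the dual norm.

**Theorem 4.1.** *Assume (4) and either (N1) or (N2). Let $\mathbb E_s\|g(x,s)\|_2^2\le G^2$ on $\mathcal K$, let $\delta\le G$, and define $M$ by (7).*

*(i) With $\gamma_k=\theta_k=2/(k+2)$, Algorithm 1 satisfies, for every $T\ge1$,*

$$
\mathbb Ef(x^{T+1})-f^*\le\frac{4GD}{T^2}+\frac{2C}T+2\sigma\sqrt{\frac{n\log\big(M(T+1)^4\big)}T}.
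$$

*(ii) With constant parameters $0<\theta\le\gamma\le1/2$, it satisfies*

$$
\mathbb Ef(x^{T+1})-f^*\le2GDe^{-\theta T}+\frac{C\theta}2+2\sigma\sqrt{n\theta(\gamma T+\log M)}.
$$

The proof is in Appendix C.1. The schedule in (i) uses no problem constants and no horizon.

In (ii), an analysis based on gradient tracking would add a term of order $C\theta/\gamma$. That term forces $\gamma\approx T^{-2/3}$ and produces the rate $T^{-1/3}$. Without it we may take $\gamma=\theta=(\log T)/T$, which gives $\tilde O(T^{-1/2})$. In the usual notation, this choice is $1-\beta=\alpha\lambda$.

A standard testing argument shows that the noise term is sharp up to its logarithm under (N1).

**Proposition 4.2.** *Let $\mathcal K$ be an $\ell_\infty$ ball or a spectral-norm ball centered at zero, and let $\sigma>0$. For any method that observes $T$ samples and returns $\hat x\in\mathcal K$, there is a problem with linear losses that satisfies (N1), has $GD=\sigma\sqrt n$, and gives*

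$$
\mathbb Ef(\hat x)-f^*\ge\frac\sigma{23}\sqrt{\frac nT}.
$$

The proof is in Appendix C.2. This is a worst-case statement. If the noise occupies only a few directions, the earlier $T^{-1/3}$ bounds can be smaller than ours until $T$ is polynomially large in $n$.

### 4.2 Lipschitz Losses

Without smoothness, (5) acquires the further terms $\langle\nabla f(x^k),z_{k-1}-z_k\rangle$. Time reversal controls these too when the noise has a Gaussian component. That component may be inherent or added by the user.

**Theorem 4.3.** *Let $f$ be convex, and let the oracle return $\hat g(x,s)+\zeta$. Here $\|\hat g(x,s)\|_2\le G$, the mean $\mathbb E_s\hat g(x,s)$ is a subgradient of $f$ at $x$, and $\zeta\sim\mathcal N(0,\tau^2I)$ is drawn independently at each call, with $\tau>0$. Run Algorithm 1 with its default settings and $\delta\le G$. Then, for every $T\ge1$,*

$$
\mathbb Ef(x^{T+1})-f^*\le\frac{6GD}T+4D\Big(\tau+\frac{G^2}\tau\Big)\sqrt{\frac{n\log\big(\bar M(T+1)^4\big)}T},
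$$

*where $\bar M=2D\sqrt{G^2+n\tau^2}/(r\delta)$.*

The proof is in Appendix C.3. The exponent of $T$ is optimal by Proposition 4.2, but we do not claim optimal dependence on $n$ or $\tau$. The counterexamples cited in Section 1.2 use fixed momentum, so they do not conflict with this theorem.

## 5 Estimating the Radius

For an unconstrained problem, the ball should be just large enough to contain a solution. Under the default schedule, its radius $\rho$ is the only scale that needs tuning: the learning rate is $\rho\theta_k$ and the weight decay is $1/\rho$. The model can estimate this radius.

Fix a norm $\|\cdot\|$ with unit ball $B$, dual norm $\|\cdot\|_*$, and dual unit ball $B_*$. In this section, $x^*$ minimizes $f$ over $\mathbb R^n$. As in the convergence theorem for MoMo, we assume interpolation with a known optimal value:

$$
f(x^*,s)=f^*\quad\text{almost surely}. \tag{8}
$$

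Write $m_k(y)=b_k+\langle d_k,y\rangle$. The distance from the origin to $\{m_k\le f^*\}$ is $(b_k-f^*)_+/\|d_k\|_*$, the length of a Polyak step on the model. After a small correction for the initial momentum, this is a lower bound on $\|x^*\|$.

For the initialization, choose ellipsoids with $E\subset B\subset\sqrt nE$ and $E_*\subset B_*\subset\sqrt nE_*$. They exist by John's theorem. For the $\ell_\infty$ and spectral norms, Euclidean balls suffice.

> **Algorithm 2: Momentum model method with a Polyak radius**
>
> **Input:** $f^*$, a sample budget $T$, and small $\rho_0,\delta>0$. Set $\rho=\rho_0$.
>
> **Stage:** Independently draw $x^1$ uniformly from $\rho E$ and $d_0$ uniformly from $\delta E_*$. Set $b_0=f^*$.
>
> **For** $k=1,2,\dots$, with $\gamma_k=\theta_k=2/(k+2)$:
> 1. Take a step of Algorithm 1 on $\mathcal K=\rho B$.
> 2. $b_k=(1-\gamma_k)b_{k-1}+\gamma_k\big(f(x^k,s_k)-\langle g_k,x^k\rangle\big)$
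> 3. $\hat\rho_k=(b_k-f^*)/(\|d_k\|_*+\Gamma_k\delta)$
> 4. If $\hat\rho_k\le\rho$, accept step $k$. Otherwise set $\rho=2\hat\rho_k$ and begin a new stage.
>
> **Return** after $T$ samples the point $\hat x=x^{k+1}$ with the largest accepted index $k$ over all stages.

**Theorem 5.1.** *Let every $f(\cdot,s)$ be convex, let $g(x,s)\in\partial f(x,s)$, and assume (8). Set*

$$
R=\max\{\|x^*\|,\rho_0\},\qquad J=2+\log_2(R/\rho_0).
$$

*On $2RB$, suppose that $f$ is $L$-smooth in $\|\cdot\|$, that $\|g(x,s)\|_*\le G$ with $G\ge\delta$, and that $\langle\xi(x,s),y\rangle$ is $\varsigma\|y\|$-sub-Gaussian for every $y$. If $N:=T/(2J)\ge1$, then for each $p\in(0,1)$, with probability at least $1-p$,*

$$
f(\hat x)-f^*\le\frac{14GR}{N^2}+\frac{32LR^2}N+12\varsigma R\sqrt{\frac{n\log\big(n(T+1)^4G/\delta\big)+\log(T^2/p)}N}.
$$

The proof is in Appendix D.

## 6 Conclusion

Reading momentum as a model removes gradient tracking from the convex analysis of Muon and Signum with weight decay. What remains is a bias from the dependence of each step on its own sample, and time reversal bounds this bias by the contraction of volume. Under the assumptions of Theorems 4.1 and 4.3, long momentum then gives the rate $\tilde O(T^{-1/2})$.

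The argument uses random initialization, weight decay, heavy-ball momentum, and an exact linear minimization oracle. It does not cover Nesterov momentum or a Newton–Schulz approximation of the polar factor. We do not know whether random initialization is necessary, or whether the factor $\sqrt n$ can be reduced for noise of low rank.

## A Auxiliary Lemmas

**Lemma A.1.** *For $\theta_k=2/(k+2)$, we have $\Gamma_T=2/((T+1)(T+2))$ and $w_k=(k+1)\Gamma_T$. Moreover,*

$$
\Gamma_T^{-1}\le(T+1)^2,\qquad\sum_{k=1}^Tw_k\theta_k\le\frac4T,\qquad\|w\|_2^2\le\frac4{3T}.
$$

*Proof.* The product $\prod_{j\le T}j/(j+2)$ telescopes, which gives both formulas and the first bound. Since $w_k\theta_k\le2\Gamma_T$, the second bound follows. Finally,

$$
\|w\|_2^2\le\Gamma_T^2\sum_{j=1}^{T+1}j^2=\frac{2(2T+3)}{3(T+1)(T+2)}\le\frac4{3T}.\qquad\square
$$

**Lemma A.2.** *If $\mathbb EZ=0$ and $\mathbb EZ^2\le v$, then $\mathbb Ee^{Z-Z^2-v}\le1$.*

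*Proof.* For $y\ge-1/2$ we have $e^{y-y^2}\le1+y$. For $y<-1/2$ we have $e^{y-y^2}\le e^{-3/4}<3/4\le1+y+y^2$. Thus $e^{y-y^2}\le1+y+y^2$ for all $y$, and $\mathbb Ee^{Z-Z^2}\le1+v\le e^v$. $\square$

## B Proofs for the Model and Time Reversal

### B.1 Proof of Lemma 2.1

Set $z_0=\operatorname{lmo}(d_0)$. Since $z_{k-1}$ minimizes $\langle d_{k-1},\cdot\rangle$ over $\mathcal K$,

$$
\begin{aligned}
U_k&=(1-\gamma_k)\langle d_{k-1},x^*-z_k\rangle+\gamma_k\langle g_k,x^*-z_k\rangle\\
&\le(1-\gamma_k)U_{k-1}+\gamma_k\langle g_k,x^*-z_k\rangle .
\end{aligned}\tag{9}
$$

The two inequalities in (4) give

$$
F_{k+1}\le(1-\theta_k)F_k+\theta_k\langle\nabla f(x^k),z_k-x^*\rangle+\tfrac C2\theta_k^2 .
$$

Add $c$ times (9), and use $U_{k-1}\ge0$ and $\gamma_k\ge\theta_k$:

$$
F_{k+1}+cU_k\le(1-\theta_k)(F_k+cU_{k-1})+\theta_k\langle\xi(x^k,s_k),x^*-z_k\rangle+\tfrac C2\theta_k^2 .
$$

Unrolling this recursion gives (5), because $U_T\ge0$ and $cU_0\le U_0$. $\square$

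### B.2 Proof of Lemma 3.1

Extend $g(x,s)$ by zero for $x\notin\mathcal K$. For a fixed sample $s$, step $k$ is the map $\Phi_{k,s}$ on $\mathbb R^{2n}$ obtained by applying, in order,

$$
(x,d)\mapsto\big(x,\;(1-\gamma_k)d+\gamma_kg(x,s)\big),\qquad(x,d)\mapsto\big((1-\theta_k)x+\theta_k\operatorname{lmo}(d),\;d\big).
$$

Each of these fixes one variable, and rescales and translates the other. Tonelli's theorem therefore gives, for every measurable $\varphi\ge0$,

$$
\int\varphi(\Phi_{k,s}(X))\,dX=V_k\int\varphi(Y)\,dY,\qquad V_k:=\big[(1-\gamma_k)(1-\theta_k)\big]^{-n}. \tag{10}
$$

Define the measures

$$
\mu_k(A)=\mathbb E\Big[\mathbf 1_A(X_k)\exp\sum_{j<k}W_j(X_{j+1},s_j)\Big].
$$

We claim that $\mu_k(A)\le p_k\operatorname{vol}(A)$ for every measurable $A$, where $p_{k+1}=p_kV_k$. This holds for $k=1$ by assumption. The sample $s_k$ is independent of $X_1,s_1,\dots,s_{k-1}$, so by induction and (10),

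$$
\begin{aligned}
\mu_{k+1}(A)&=\mathbb E_s\int\mathbf 1_A(\Phi_{k,s}(X))\,e^{W_k(\Phi_{k,s}(X),s)}\,\mu_k(dX)\\
&\le p_k\,\mathbb E_s\int\mathbf 1_A(\Phi_{k,s}(X))\,e^{W_k(\Phi_{k,s}(X),s)}\,dX\\
&=p_kV_k\int_A\mathbb E_se^{W_k(Y,s)}\,dY\;\le\;p_{k+1}\operatorname{vol}(A).
\end{aligned}
$$

Hence $\int q\,d\mu_{T+1}\le p_{T+1}$, which is the assertion. $\square$

### B.3 Proof of Lemma 3.2

Let $B_r$ be the ball from which $x^1$ is drawn. The density of $X_1$ is at most

$$
p_1=\operatorname{vol}(B_r)^{-1}(2\pi\delta^2/n)^{-n/2}.
$$

Choose $q$ to be the product of the uniform density on $\mathcal K$ and the density of $\mathcal N(0,G^2I/n)$.

We have $x^{T+1}\in\mathcal K$. Since $d_T$ is a convex combination of $d_0,g_1,\dots,g_T$, we also have $\mathbb E\|d_T\|_2^2\le G^2$. Using $\operatorname{vol}(\mathcal K)\le(D/r)^n\operatorname{vol}(B_r)$, we obtain

$$
\log p_1-\mathbb E\log q(X_{T+1})\le n\log\frac Dr+n\log\frac G\delta+\frac n2\le n\log M.
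$$

Lemma 3.1 and Jensen's inequality now give

$$
\mathbb E\sum_{k=1}^TW_k(X_{k+1},s_k)\le\Lambda \tag{11}
$$

for any functions $W_k$ as in that lemma whose values along the trajectory are integrable.

Fix $t>0$. In case (a), choose

$$
W_k=tw_kN_k-t^2w_k^2\sigma^2/2.
$$

In case (b), Lemma A.2 allows the choice

$$
W_k=tw_kN_k-t^2w_k^2N_k^2-t^2w_k^2\sigma^2/4.
$$

In both cases, (11) yields

$$
\mathbb E\sum_kw_kN_k(X_{k+1},s_k)\le\frac\Lambda t+\frac{t\sigma^2\|w\|_2^2}2 .
$$

Minimizing over $t$ completes the proof. $\square$

## C Proofs for the Convergence Analysis

Whenever we apply Lemma 3.1 or 3.2, we recover $x$ and $z$ from a state $Y$ by (6). If the recovered $x$ lies outside $\mathcal K$, we set $N_k(Y,\cdot)=0$. Such states never occur along the trajectory.

### C.1 Proof of Theorem 4.1

Set $N_k(Y,s)=\langle\xi(x,s),x^*-z\rangle$, which has mean zero for fixed $Y$. Condition (N1) gives case (a) of Lemma 3.2. Condition (N2) gives case (b), because it bounds the maximum over $z$ and $s_k$ is independent of $x^k$.

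By (4), $F_1\le GD$. Also $\mathbb EU_0\le\delta D\le GD$. Lemmas 2.1 and 3.2 therefore give

$$
\mathbb EF_{T+1}\le2GD\,\Gamma_T+\frac C2\sum_kw_k\theta_k+\sigma\|w\|_2\sqrt{2\Lambda}. \tag{12}
$$

For (i), Lemma A.1 gives $\Lambda\le n\log(M(T+1)^4)$ and $\|w\|_2\sqrt2\le2/\sqrt T$. Insert these and the other bounds of that lemma into (12).

For (ii), we have

$$
\Gamma_T\le e^{-\theta T},\qquad\sum_kw_k\le1,\qquad\|w\|_2^2\le\frac\theta{2-\theta}\le\frac{2\theta}3 .
$$

Since $-\log(1-u)\le3u/2$ on $[0,1/2]$, we also have $\Lambda\le n(\log M+3\gamma T)$. Substitution into (12) proves the claim. $\square$

### C.2 Proof of Proposition 4.2

**Step 1: width of the ball.** Let $v$ be uniform on $\{\pm1\}^n$. We show that

$$
\mathbb E\max_{y\in\mathcal K}\langle v,y\rangle\ge\frac D2\sqrt{\frac n2}. \tag{13}
$$

For the $\ell_\infty$ ball, the left side equals $(D/2)\sqrt n$.

For the spectral ball, take radius one and matrices of size $n_1\times n_2$, with $n_2\le n_1$ and $n=n_1n_2$. Then $D/2=\sqrt{n_2}$, and the left side is $\mathbb E\sum_i\nu_i$, where the $\nu_i$ are the singular values of $v$. We have $\sum_i\nu_i^2=n$ and $\mathbb E\sum_i\nu_i^4=n(n_1+n_2-1)\le2nn_1$. Hölder's inequality gives

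$$
n\le\Big(\mathbb E\sum_i\nu_i\Big)^{2/3}(2nn_1)^{1/3},
$$

which rearranges to (13).

**Step 2: the instances.** Put $a=\sigma/D$ and $\epsilon=1/(4\sqrt T)$. Given $v$, let $s\in\{\pm1\}^n$ have independent coordinates with means $\epsilon v_i$, and set $f(x,s)=a\langle s,x\rangle$. Then $G=a\sqrt n$, and (N1) holds by Hoeffding's lemma.

**Step 3: the posterior.** Let $\bar v$ be the posterior mean of $v$ given all samples. Let $P_\pm$ be the laws of the $T$ observations of coordinate $i$ when $v_i=\pm1$. Then

$$
\mathbb E\bar v_i^2=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2-2(1-\epsilon^2)^{T/2}\le2T\epsilon^2=\frac18 .
$$

Since $\|\hat x\|_2\le D/2$, it follows that

$$
\mathbb Ef(\hat x)=a\epsilon\,\mathbb E\langle\bar v,\hat x\rangle\ge-a\epsilon\frac D2\sqrt{\frac n8}.
$$

By (13) and the symmetry of $\mathcal K$, the error averaged over $v$ is at least

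$$
a\epsilon\frac D2\sqrt n\Big(\frac1{\sqrt2}-\frac1{\sqrt8}\Big)=\frac\sigma{16\sqrt2}\sqrt{\frac nT}.
$$

Some $v$ attains at least this average, and $16\sqrt2<23$. $\square$

### C.3 Proof of Theorem 4.3

Write $v(x)=\mathbb E_s\hat g(x,s)$, $v_k=v(x^k)$, and $\hat g_k=\hat g(x^k,s_k)$. Thus $g_k=\hat g_k+\zeta_k$.

**Step 1: the model gap without smoothness.** Apply the subgradient inequality at $x^{k+1}$ to the points $x^k$ and $x^*$, with weights $1-\theta_k$ and $\theta_k$:

$$
F_{k+1}\le(1-\theta_k)F_k+\theta_k\langle v_{k+1},z_k-x^*\rangle .
$$

Unrolling gives

$$
F_{T+1}\le\Gamma_TF_1+\sum_{k=1}^Tw_k\langle v_{k+1},z_k-x^*\rangle .
$$

The weights increase and each inner product is at most $GD$ in absolute value. Replacing the sum by $\sum_{k=1}^Tw_k\langle v_k,z_{k-1}-x^*\rangle$ therefore changes it by at most $2w_TGD\le4GD/T$.

Inequality (9) does not use smoothness. Unrolling it gives

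$$
0\le\Gamma_TU_0+\sum_kw_k\langle g_k,x^*-z_k\rangle.
$$

Add the two bounds and use $\Gamma_T\mathbb E(F_1+U_0)\le2GD/T$:

$$
\mathbb EF_{T+1}\le\frac{6GD}T+\mathbb E\sum_kw_k\Big(\langle g_k-v_k,x^*-z_k\rangle+\langle v_k,z_{k-1}-z_k\rangle\Big). \tag{14}
$$

**Step 2: splitting the Gaussian.** For the analysis, write $\zeta_k=\zeta_k'+\zeta_k''$ with independent $\mathcal N(0,\tau^2I/2)$ summands. Also draw an independent $t_k$ uniformly from $[0,1]$. Regard $(s_k,\zeta_k',\zeta_k'',t_k)$ as the sample of step $k$. This does not change the law of the trajectory.

Define

$$
a_x(d)=\langle v(x),\operatorname{lmo}(d)-x^*\rangle,\qquad A_{k,x}(d)=\mathbb E_{\zeta'}\,a_x(d+\gamma_k\zeta').
$$

We have $|a_x|\le GD$, and the range of $a_x$ lies in an interval of length $GD$. Abbreviate $a=a_{x^k}$ and $A=A_{k,x^k}$. Introduce the intermediate momentum

$$
e_k=(1-\gamma_k)d_{k-1}+\gamma_k\zeta_k'=d_k-\gamma_k(\hat g_k+\zeta_k'').
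$$

Scale invariance of $\operatorname{lmo}$ gives $a(d_{k-1})=a(e_k-\gamma_k\zeta_k')$. Now set

$$
\begin{aligned}
N_k^{(1)}&=\langle\hat g_k+\zeta_k-v_k,\;x^*-z_k\rangle,\\
N_k^{(2)}&=a(e_k-\gamma_k\zeta_k')-A(e_k),\\
N_k^{(3)}&=-\frac2{\tau^2}\,a\big(d_k-(1-t_k)\gamma_k\hat g_k\big)\,\langle\hat g_k,\zeta_k''\rangle .
\end{aligned}
$$

By (6) and the second expression for $e_k$, all three are functions of $X_{k+1}$ and the enlarged sample.

**Step 3: forward expectations.** Under the actual law, $\zeta_k''$ and $t_k$ are independent of $(x^k,e_k,s_k)$. The argument of $a$ in $N_k^{(3)}$ equals $e_k+t_k\gamma_k\hat g_k+\gamma_k\zeta_k''$. Differentiating the Gaussian density gives

$$
\frac d{dt}A(e_k+t\gamma_k\hat g_k)=\frac2{\tau^2}\,\mathbb E_{\zeta''}\big[a(e_k+t\gamma_k\hat g_k+\gamma_k\zeta'')\langle\hat g_k,\zeta''\rangle\big].
$$

Integrating over $t\in[0,1]$, we obtain

$$
\mathbb E[N_k^{(3)}\mid x^k,e_k,s_k]=A(e_k)-A(e_k+\gamma_k\hat g_k)=A(e_k)-\mathbb E[a(d_k)\mid x^k,e_k,s_k].
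$$

Consequently,

$$
\mathbb E\big[N_k^{(2)}+N_k^{(3)}\big]=\mathbb E[a(d_{k-1})-a(d_k)]=\mathbb E\langle v_k,z_{k-1}-z_k\rangle .
$$

The expected sum in (14) is therefore $\sum_{i=1}^3\mathbb E\sum_kw_kN_k^{(i)}$.

**Step 4: backward expectations.** Hold $X_{k+1}$ fixed, and hence $x^k$, $d_k$ and $z_k$. Draw the enlarged sample afresh.

- $N_k^{(1)}$ is $D\sqrt{G^2+\tau^2}$-sub-Gaussian, by Hoeffding's lemma and independence of the Gaussian.
- Given $s_k$ and $\zeta_k''$, the vector $e_k$ is fixed. Symmetry of $\zeta_k'$ gives $N_k^{(2)}$ conditional mean zero. By Hoeffding's lemma, it is $GD/2$-sub-Gaussian.
- Given $s_k$ and $t_k$, the variable $N_k^{(3)}$ is a centered Gaussian with standard deviation at most $\sqrt2G^2D/\tau$.

Since $G\le(\tau+G^2/\tau)/2$, these three parameters sum to at most $2.2\,D(\tau+G^2/\tau)$.

Apply Lemma 3.2 to each of the three sequences, with the second-moment bound $G^2+n\tau^2$. By Lemma A.1,

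$$
\|w\|_2\sqrt{2\Lambda}\le\sqrt{\frac{8n\log(\bar M(T+1)^4)}{3T}}.
$$

As $2.2\sqrt{8/3}<4$, the theorem follows from (14). $\square$

## D Estimating the Radius: Proof of Theorem 5.1

**Step 1: the radius stays bounded.** Within any stage, convexity and (8) give

$$
m_k(x^*)\le f^*+\Gamma_k\langle d_0,x^*\rangle.
$$

Since $\|d_0\|_*\le\delta$, it follows that

$$
b_k-f^*\le(\|d_k\|_*+\Gamma_k\delta)\|x^*\|.
$$

Thus $\hat\rho_k\le R$, and every radius is at most $2R$.

Each restart at least doubles the radius, so there are at most $J$ stages. Every step of a stage is accepted, except possibly its last. Hence the largest accepted index is at least $(T-J)/J\ge N$.

**Step 2: the model gap.** Fix a stage. Let

$$
\ell_k=\min_{\rho B}m_k=b_k-\rho\|d_k\|_*,\qquad P_k=f(x^{k+1})-\ell_k .
$$

Evaluating (2) at $z_k$, and using smoothness with $\|z_k-x^k\|\le4R$, gives

$$
\begin{aligned}
\ell_k&\ge(1-\gamma_k)\ell_{k-1}+\gamma_k\big(f(x^k,s_k)+\langle g_k,z_k-x^k\rangle\big),\\
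f(x^{k+1})&\le f(x^k)+\gamma_k\langle\nabla f(x^k),z_k-x^k\rangle+8LR^2\gamma_k^2 .
\end{aligned}
$$

Subtracting the first inequality from the second yields

$$
P_k\le(1-\gamma_k)P_{k-1}+\gamma_kN_k+8LR^2\gamma_k^2,
$$

where

$$
N_k=f(x^k)-f(x^k,s_k)+\langle\xi(x^k,s_k),x^k-z_k\rangle .
$$

At an accepted step, $\ell_k\le f^*+\Gamma_k\delta\rho$. Moreover, $P_0+\delta\rho\le3GR+4\delta R\le7GR$. Unroll the recursion and apply Lemma A.1 with horizon $k$. At every accepted step,

$$
f(x^{k+1})-f^*\le\frac{14GR}{k^2}+\frac{32LR^2}k+S_k,\qquad S_k:=\Gamma_k\sum_{j=1}^k(j+1)N_j . \tag{15}
$$

**Step 3: the noise.** By (8), for $x\in2RB$,

$$
f(x,s)-f(x)=\int_0^1\big\langle\xi(x^*+u(x-x^*),s),\,x-x^*\big\rangle\,du .
$$

Jensen's inequality shows that this variable is $3\varsigma R$-sub-Gaussian. Sub-Gaussian parameters add, by Hölder's inequality. Therefore $N_j$ is $7\varsigma R$-sub-Gaussian when $X_{j+1}$ is fixed and the sample is drawn afresh.

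Condition on all earlier stages, and let the current stage continue indefinitely on its own sample stream. Its state always lies in $\rho B\times GB_*$. The volume of this set is at most $(nG/\delta)^n$ times that of $\rho E\times\delta E_*$.

Apply Lemma 3.1 with $q$ uniform on $\rho B\times GB_*$ and with $W_j$ as in case (a) of Appendix B.3. Together with Lemma A.1, this gives, for $k\le T$ and $t>0$,

$$
\log\mathbb Ee^{tS_k}\le\Lambda'+\frac{t^2(7\varsigma R)^2}2\cdot\frac4{3k},\qquad\Lambda':=n\log\big(n(T+1)^4G/\delta\big).
$$

By Chernoff's bound, with conditional probability at least $1-p/T^2$,

$$
S_k\le7\varsigma R\sqrt{\frac{8\big(\Lambda'+\log(T^2/p)\big)}{3k}}\le12\varsigma R\sqrt{\frac{\Lambda'+\log(T^2/p)}k}.
$$

Take a union bound over at most $T$ stages and $T$ indices per stage. Inserting this estimate into (15) at the returned index $k\ge N$ proves the theorem. $\square$
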